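# MASKEDCOVER: SELECTING AGENT SKILLS FOR A NOISY ROUTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coverage credits a library of $k$ skills with its best member on every task. A nearest-winner router instead uses the member that did best in $q$ calibration rollouts. We ask how well a library can be chosen for that router, and determine the exact approximation exponent. For binary rollouts and a zero baseline, the best polynomial-time factor has exponent $1/2$ in $k$ when $q=1$ and exponent $1/3$ for every $q\ge2$, unless P = NP. MaskedCover attains both by running greedy after erasing the cells with no observed success. We also determine the exponent when the optimum is at least $k^{-\beta}$, for every $\beta>0$. For general baselines, an additive loss of order $\min\{1,\sqrt{\log(k+1)/q}\}$ is computationally unavoidable. Adaptive retesting removes the polynomial barrier: a constant factor more rollouts in expectation brings the zero-baseline guarantee arbitrarily close to $1-1/\mathrm e$.

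## 1 INTRODUCTION

An agent that retains a few skills must still decide which one to use on each task. SkillCover (Anonymous, 2027) treats these decisions in turn. It greedily maximizes coverage, then sends each new task to the empirical winner on the nearest calibration task. Its guarantees connect the two steps when rollout noise is small. Its SkillsBench experiments, however, use only two or four repetitions per cell.

Consider two equally likely task types, a baseline that always fails, and one rollout per cell. Skill A has success probabilities $(1,0)$ and skill B has $(0.5,0.2)$. Adding B to $\{A\}$ raises coverage from $0.5$ to $0.6$. With random tie-breaking, B displaces A a quarter of the time on the first type. On the second type, B beats the baseline only a fifth of the time. Routed success falls from $0.5$ to $(0.875+0.04)/2=0.4575$.

This suggests maximizing routed value directly. We study that problem with perfect task descriptors, and we give the selector the true utilities. The only noise is in the router's table. The benchmark is the best library *for the same noisy router*, so any loss is due to computation.

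We make three contributions:

- We prove matching approximation and hardness exponents for routed value: $1/2$ for one repetition and $1/3$ for two or more. We also give the exact exponent as a function of the optimal value.
- We show that an additive rollout-noise term is necessary for efficient selection, even when every nonzero success probability lies in $[1/2,3/4]$.
- We restore a guarantee arbitrarily close to $1-1/\mathrm e$ by retesting only the skills that have succeeded.

## 2 MaskedCover: Selecting for the Router

**Skills, tasks and rollouts.** We use the objects of Anonymous (2027): a pool $V=\{1,\dots,m\}$, a baseline $0\notin V$, a budget $k\le m$, tasks $Z\sim P$, and success probabilities $u_e(z)\in[0,1]$. Coverage is

$$F(S)=\mathbb E\Big[\max_{e\in S\cup\{0\}}u_e(Z)-u_0(Z)\Big].$$

A calibration row for task $z$ consists of independent counts $N_e\sim\mathrm{Bin}(q,u_e(z))$.

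**Routed objective.** The winner $w(S)$ is the member of $S\cup\{0\}$ with the largest count. The baseline wins its ties, and other ties are broken uniformly. Define

$$J_q(S)=\mathbb E\big[u_{w(S)}(Z)-u_0(Z)\big],\qquad J_q^\star=\max_{|S|\le k}J_q(S).\tag{1}$$

This is the expected value of nearest-winner routing for a fixed library when the nearest calibration task has the same utilities as the test task. An *$R$-approximation* returns a feasible $S$ with $J_q(S)\ge J_q^\star/R$.

**Masked coverage.** Suppose $u_0\equiv0$. Call a skill a *survivor* if $N_e\ge1$. Masked coverage credits the library with its best survivor:

$$G_q(S)=\mathbb E\Big[\max_{e\in S}u_e(Z)\mathbf 1\{N_e\ge1\}\Big],\qquad G_q(\emptyset)=0.\tag{2}$$

Only survivors can beat the baseline, so $J_q\le G_q\le F$.

**Algorithm 1** MaskedCover: greedy selection on masked coverage

Require: Task distribution $P$, utilities $u$, budget $k$, router repetitions $q$
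1. $S\leftarrow\emptyset$
2. **repeat** $k$ times: add to $S$ a skill $e\notin S$ that maximizes $G_q(S\cup\{e\})$
3. **return** $S_{\rm mc}=S$

The algorithm runs in polynomial time. Remark 1 gives a version that uses sampled rollouts in place of true utilities.

## 3 Approximation guarantees and hardness thresholds

**The exponent stops at one third.** With a zero baseline, MaskedCover is an $O(k^{1/2})$-approximation for $q=1$ and an $O(k^{1/3})$-approximation for $q\ge2$. The constants are absolute. Lowering either exponent is NP-hard, even when the budget allows the whole pool (Theorem 1). Greedy on $F$ has no multiplicative guarantee for $J_q$ (Proposition 1).

**When repetitions help.** Further repetitions lower the exponent if the optimum is not too small. Under the promise $J_q^\star\ge k^{-\beta}$, the exact exponent is

$$\Theta_q(\beta)=\max_{0\le s\le\beta}\phi_q(s),\qquad \phi_q(s)=\min_{c\in\{1,\dots,q\}}\max\Big\{(c-1)s,\ \frac{1-s}{c+1}\Big\}\tag{3}$$

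(Theorem 2). For $q\ge2$, it equals $1/(q+1)$ when $\beta\le1/(q^2-1)$ and $1/3$ when $\beta\ge1/3$. MaskedCover attains it without knowing $\beta$.

**General baselines.** Let $\varepsilon_{k,q}=\min\{1,\sqrt{\log(k+1)/q}\}$. A standard argument shows that greedy on $F$ achieves $(1-1/\mathrm e)J_q^\star-\varepsilon_{k,q}$. One might expect the additive term to be removable, since the benchmark suffers the same noise. It is not: no efficient selector achieves $\rho J_q^\star-o(\varepsilon_{k,q})$ for any constant $\rho>0$, unless P = NP (Theorem 3).

**Retesting survivors.** A knockout among survivors recovers a $1-\xi$ fraction of $G_q$, using $O(kq/\xi^2)$ expected additional rollouts per row (Theorem 4). Spreading the same rollouts evenly only increases $q$, which leaves the exponent at $1/3$.

Table 1: Polynomial-time approximation factors with a zero baseline. The exponents and the constant $\mathrm e/(\mathrm e-1)$ are optimal unless P = NP.

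| Evidence used by the router | Factor | Source |
|---|---|---|
| Exact utilities | $\mathrm e/(\mathrm e-1)$ | Nemhauser et al. (1978); Feige (1998) |
| One binary rollout | $O(k^{1/2})$ | Theorem 1 |
| $q\ge2$ binary rollouts | $O(k^{1/3})$ | Theorem 1 |
| $q\ge2$ binary rollouts, $J_q^\star\ge k^{-1/(q^2-1)}$ | $O_q(k^{1/(q+1)})$ | Theorem 2 |
| $q$ rollouts with partial credit | $k$ | Proposition 3 |
| Binary rollouts with retesting | $\mathrm e/((\mathrm e-1)(1-\xi))$ | Theorem 4 |

## 4 Constructed pools: where the exponents come from

This section describes the hard instances informally, for fixed $q$. Appendix C gives the proof.

**One repetition.** A task has one specialist that always succeeds and up to $k$ distractors with success probability $k^{-1/2}$. About $k^{1/2}$ distractors tie with the specialist. Keeping them reduces the task's routed value from $1$ to order $k^{-1/2}$.

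**Two or more repetitions.** A task has $k^{1/3}$ specialists with success probability $k^{-1/3}$ and up to $k$ distractors with probability $k^{-2/3}$. With constant probability some specialist succeeds once. So do about $k^{1/3}$ distractors, each of which is worse by a factor $k^{1/3}$. A second success would single out a specialist, but this occurs with probability only about $k^{-1/3}$.

**Encoding a graph.** Each vertex supplies a task and its specialists, which act as distractors on neighboring tasks. A large independent set gives a library free of this interference. If all independent sets are small, every library either serves few tasks or suffers nearly the full loss.

## 5 Related Work

**Coverage and portfolios.** Anonymous (2027) and Stouras et al. (2026) maximize expected best-of-$k$ value by greedy selection and add a router afterward. Corollary 5 of the former gives an additive guarantee for routed value. Theorem 3(a) is a routine version of that bound in expectation, and our contribution there is the lower bound. Expected maxima of independent variables, as in (2), are familiar submodular objectives (Kleinberg & Raghu, 2018). The new step is the sharp comparison between $G_q$ and $J_q$.

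**Imperfect selectors.** The closest recent model is that of Abdolmaleki et al. (2026), where additional workflows can confuse a selector. Their selector chooses among realized outputs, and its accuracy depends on how many are correct. This leads to concave coverage at a fixed portfolio size. Our router commits before execution, and two skills with equal counts can have very different values. Selection on noisy estimates is also the source of the optimizer's curse (Smith & Winkler, 2006). Chen (2026) and Xu et al. (2026) examine how sampling noise affects measured routing headroom.

**Assortment optimization.** Objective (1) is an assortment objective with task-dependent revenues. Nearly linear inapproximability is known for ranking preferences (Aouad et al., 2018) and logit mixtures (Désir et al., 2022). We borrow their strategy of reducing from independent set. Those models set revenue and attractiveness separately. Here one success probability determines both, which makes sublinear factors possible. Bowers et al. (2025) also exploit alignment between chooser and designer, obtaining approximation schemes for independent items. Our items are correlated through the task.

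**Best-arm identification.** Retesting adapts the knockout of Falahatgar et al. (2017), whose geometric schedule resembles median elimination (Even-Dar et al., 2006). What we add is the survivor filter and a cost analysis that needs no lower bound on the success probabilities.

## 6 Discussion and Conclusion

Rollout noise in the router changes the complexity of library selection. With equal repetitions in every cell, the classical constant factor becomes a power of $k$. Masked coverage achieves the best exponent, and adaptive retesting makes it an accurate measure of routed value.

**Limits of the results.** The guarantees are worst-case and asymptotic. Their constants are uninformative at budgets such as $k=4$, and they do not explain any particular experiment. The instances with exponent $1/3$ have small success probabilities; Theorems 2 and 3 describe what remains at larger values. The multiplicative guarantees assume a zero baseline. Dependent rollouts, imperfect descriptors and interacting skills are not treated.

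## Reproducibility Statement

The paper contains no experiments. Appendix A lists the published results used, and Appendices B–E give the proofs.

## AI Use Statement

An AI system developed the results and wrote the text. The proofs have not been machine-verified.

## A Formal selection and routing guarantees

### A.1 Computational model and published results

An instance lists finitely many tasks with rational probabilities and utilities, together with $k$ and with $q$ in unary. A repetition count $q=q(k)$ is *admissible* if it is bounded by, and computable in time, a polynomial in $k$. Constants are admissible. Logarithms are natural unless marked.

Both objectives can be evaluated in polynomial time. On a fixed task, $e\in S$ wins with probability

$$\sum_{c=1}^q\Pr(N_e=c)\Pr(N_0<c)\int_0^1\prod_{f\in S\setminus\{e\}}\big[\Pr(N_f<c)+y\Pr(N_f=c)\big]\,dy .$$

If the utilities in $S$ are sorted as $u_{(1)}\ge u_{(2)}\ge\cdots$, the task's masked coverage is

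$$\sum_i u_{(i)}\big(1-(1-u_{(i)})^q\big)\prod_{l<i}(1-u_{(l)})^q.$$

We use the following results. Here $H$ is a graph with $n$ vertices and independence number $\alpha$.

- **(R1)** Greedy attains a $1-1/\mathrm e$ fraction of the optimum of a normalized monotone submodular function under a cardinality budget (Nemhauser et al., 1978). Any larger constant is NP-hard for maximum coverage (Feige, 1998).
- **(R2)** For every small $\zeta>0$, it is NP-hard to distinguish $\alpha\ge n^{1-\zeta}$ from $\alpha\le n^\zeta$ (Håstad, 1999; Zuckerman, 2007).
- **(R3)** For every small $\zeta>0$, it is NP-hard to distinguish $\alpha\ge n/4$ from $\alpha\le\zeta n$ (Khot et al., 2017; 2023).
- **(R4)** For nonnegative vertex weights, $\sum_vx_v^2+2\sum_{\{v,v'\}\in E(H)}x_vx_{v'}\ge(\sum_vx_v)^2/\alpha$ (Motzkin & Straus, 1965).
- **(R5)** $\Pr(\mathrm{Bin}(q,u)\ge\lfloor qu\rfloor)\ge1/2$ (Kaas & Buhrman, 1980).

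### A.2 Assumptions and theorem statements

**Assumption 1 (Binary calibration).** Given the task, rollouts are independent Bernoulli variables with means $u_e(z)$. Ties are resolved as in Section 2.

**Assumption 2 (Zero baseline).** $u_0(z)=0$ for every task $z$.

**Theorem 1 (Exact approximation exponents).** *Suppose Assumptions 1 and 2 hold. Let $\theta_1=1/2$ and $\theta_q=1/3$ for $q\ge2$.*

*(a) Every library with $|S|\le k$ satisfies $J_q(S)\le G_q(S)\le96k^{\theta_q}J_q(S)$, and*

$$J_q(S_{\rm mc})\ge\frac{1-1/\mathrm e}{96\,k^{\theta_q}}\,J_q^\star .$$

*(b) Fix $\eta>0$, and let $q=1$ or let $q\ge2$ be admissible. Unless P = NP, there is no polynomial-time $O(k^{\theta_q-\eta})$-approximation, even for $k=m$.*

Part (a) rests on an inequality for the empirical winner (Appendix B). Part (b) encodes a graph as a pool (Appendix C).

**Theorem 2 (Dependence on the optimal value).** *Suppose Assumptions 1 and 2 hold, and fix $q\ge1$ and $\beta>0$. On instances with $J_q^\star\ge k^{-\beta}$:*

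*(a) MaskedCover is an $O_q(k^{\Theta_q(\beta)})$-approximation, with $\Theta_q$ as in (3).*

*(b) Unless P = NP, there is no polynomial-time $O(k^{\Theta_q(\beta)-\eta})$-approximation for any $\eta>0$.*

The proof uses the same inequality and reduction at every success count $c\le q$.

**Theorem 3 (The additive noise term is necessary).** *Suppose Assumption 1 holds.*

*(a) The greedy library $S_g$ for $F$ satisfies $J_q(S_g)\ge(1-1/\mathrm e)J_q^\star-\varepsilon_{k,q}$.*

*(b) For every admissible $q$ and every $\delta\in(0,1/128)$, it is NP-hard to distinguish $J_q^\star\ge\varepsilon_{k,q}/128$ from $J_q^\star\le\delta\varepsilon_{k,q}$. This holds with $u_0\equiv1/2$ and all utilities in $\{0\}\cup[1/2,3/4]$.*

In particular, for $q\le\log(k+1)$ it is hard to tell a constant gain over the baseline from an arbitrarily small one. The proof is in Appendix C.3.

**Theorem 4 (Retesting restores the classical factor).** *Suppose Assumptions 1 and 2 hold, and let $\xi\in(0,1)$. There is a rule for choosing a row's winner that uses only rollout outcomes and takes $O(kq/\xi^2)$ additional rollouts in expectation. Its routed value $J^{\rm re}$ satisfies*

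$$(1-\xi)G_q(S)\le J^{\rm re}(S)\le G_q(S)\qquad\text{for all }|S|\le k.$$

*Consequently,*

$$J^{\rm re}(S_{\rm mc})\ge(1-\xi)(1-1/\mathrm e)\max_{|S|\le k}\max\{J^{\rm re}(S),J_q(S)\}.$$

*Guaranteeing a constant fraction above $1-1/\mathrm e$ of the optimum of $J^{\rm re}$ is NP-hard.*

The proof is in Appendix D.

**Remark 1 (Selection from rollouts).** Let $B_e=\mathbf 1\{N_e\ge1\}$. Then $G_q$ is ordinary coverage for the enlarged task $(Z,B)$ with utilities $B_eu_e(Z)$. On each of $n$ i.i.d. tasks, draw $B$ from $q$ rollouts per skill and estimate the utilities from $q'$ fresh ones. By Theorem 2 of Anonymous (2027), greedy on the masked estimates attains $G_q(\hat S)\ge(1-1/\mathrm e)\max_{|S|\le k}G_q(S)-\mathrm{err}$ with probability at least $1-\delta$, where

$$\mathrm{err}=O\Bigg(\sqrt{\frac{k\log(\mathrm em/k)+\log(1/\delta)}{n}}+\sqrt{\frac{\log((m+1)n/\delta)}{q'}}\Bigg).$$

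The comparisons with $G_q$ in Theorems 1(a) and 4 hold for every library, so they apply to $\hat S$ with a fresh routing table.

## B Proof of the approximation guarantees

We compare masked and routed value on one task, then average. Fix a task and a library with $|S|\le k$. Write

$$j=\mathbb E[u_{w(S)}],\qquad g=\mathbb E\Big[\max_{e\in S}u_e\mathbf 1\{N_e\ge1\}\Big],\qquad \pi_c(u)=\Pr(\mathrm{Bin}(q,u)\ge c).$$

If $j=0$, all utilities in $S$ vanish and $g=0$, so we assume $j>0$. The function $\pi_c$ is nondecreasing, $\pi_{q+1}=0$, and $u^c\le\pi_c(u)\le(qu)^c/c!$ for $1\le c\le q$. For every $t\ge0$, bounding a maximum by a sum gives

$$g\le t+\sum_{e\in S:\,u_e>t}u_e\pi_1(u_e).\tag{4}$$

### B.1 Supporting lemmas

The first lemma formalizes the following observation. A small routed value means that a weak skill usually wins. The winning count is then usually low, so a strong skill has a good chance to beat it.

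**Lemma 1 (Winner inequality).** *Let $1\le c\le q$. If $j\le1/2$ and $k\pi_{c+1}(2j)\le1/8$, then*

$$\sum_{e\in S}u_e\pi_c(u_e)\le4j\max\{1,\ 8k\pi_c(2j)\}.$$

*Proof.* Give each skill the key $K_e=N_e+U_e$, with the $U_e$ independent and uniform on $(0,1)$. The skill with the largest key wins if that key exceeds $1$. Otherwise the baseline wins. Put

$$\sigma=1/\max\{1,8k\pi_c(2j)\},\qquad \tau=c+1-\sigma\ge1.$$

Then $\Pr(K_e>\tau)=\sigma\pi_c(u_e)+(1-\sigma)\pi_{c+1}(u_e)$.

If some key exceeds $\tau$, so does the winner's key. In that case either $u_{w(S)}>2j$, or a skill of utility at most $2j$ has key above $\tau$. The first event has probability at most $1/2$ by Markov's inequality. The second has probability at most $k\sigma\pi_c(2j)+k\pi_{c+1}(2j)\le1/4$. Hence, with probability at least $1/4$, no key exceeds $\tau$.

Skill $e$ wins whenever its key is the only one above $\tau$. By independence,

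$$\Pr(w(S)=e)\ge\Pr(K_e>\tau)\Pr(K_f\le\tau\text{ for all }f\in S\setminus\{e\})\ge\sigma\pi_c(u_e)/4.$$

Multiply by $u_e$ and sum over $e$. □

**Lemma 2 (Comparison uniform in $q$).** *We have $g\le96k^{\theta_q}j$.*

*Proof.* First let $q=1$. If $j\ge1/(2\sqrt k)$, then $g\le1\le2\sqrt k\,j$. Otherwise, Lemma 1 with $c=1$ and (4) with $t=0$ give $g\le4j\max\{1,16kj\}\le32\sqrt k\,j$.

Now let $q\ge2$. Put $\kappa=k^{1/3}$, $t=32\kappa j$ and $x=2qj$. If $t\ge1$, then $g\le t$ and we are done. So assume $t<1$, which implies $j<1/2$. Note that $qt=16\kappa x$ and $\pi_c(2j)\le x^c/c!$.

*Case 1: $x\le1/(2\kappa^2)$.* Here $k\pi_2(2j)\le1/8$. Lemma 1 with $c=1$ and (4) with threshold zero give

$$g\le4j\max\{1,8\kappa^3x\}\le16\kappa j.$$

*Case 2: $1/(2\kappa^2)<x\le1/(2\kappa)$.* Here $k\pi_3(2j)\le1/48$, so Lemma 1 applies with $c=2$. Split the rollouts into two groups, each of size at least $q/3$. Requiring a success in both groups gives

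$$\pi_2(u)\ge(1-\mathrm e^{-qu/3})^2\ge\frac{\min\{1,qu\}^2}{16}\ge\frac{\min\{1,qu\}}{16}\,\pi_1(u).$$

The middle step uses concavity and $1-\mathrm e^{-1/3}>1/4$. For $u>t$ we have $\min\{1,qu\}\ge2\kappa x$, so $\pi_1(u)\le8\pi_2(u)/(\kappa x)$. By (4),

$$g\le t+\frac{32j}{\kappa x}\max\{1,4\kappa^3x^2\}=t+32j\max\Big\{\frac1{\kappa x},\,4\kappa^2x\Big\}\le96\kappa j.$$

*Case 3: $x>1/(2\kappa)$.* Let $c=\lfloor qt\rfloor$. Then $8\le c\le q$ and $c\ge qt/2=8\kappa x$. Therefore

$$\pi_{c+1}(2j)\le\pi_c(2j)\le(\mathrm ex/c)^c\le(2\kappa)^{-c}\le\frac1{8k}.$$

Lemma 1 gives $\sum_eu_e\pi_c(u_e)\le4j$. For $u>t$, (R5) gives $\pi_c(u)\ge1/2\ge\pi_1(u)/2$. By (4), $g\le t+8j\le40\kappa j$. □

**Lemma 3 (Comparison at each count).** *There is a constant $C_q$ such that $g^c\le C_q(j+kj^{c+1})$ for every $1\le c\le q$.*

*Proof.* If a hypothesis of Lemma 1 fails, then $j>1/2$ or $k(2qj)^{c+1}>1/8$. The claim then follows from $g\le1$. Otherwise Lemma 1 gives

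$$M:=\sum_{e\in S}u_e^{c+1}\le4j+32(2q)^c\,kj^{c+1}.$$

Since $\pi_1(u)\le qu$, inequality (4) gives $g\le t+qt^{1-c}M$ for every $t>0$. Taking $t=M^{1/c}$ yields $g^c\le(q+1)^cM$. □

### B.2 Guarantees for MaskedCover

*Proof of Theorem 1(a).* Averaging $j\le g\le96k^{\theta_q}j$ over tasks proves the comparison. The function $G_q$ is an average of maxima of nonnegative weights, so it is normalized, monotone and submodular. By (R1),

$$G_q(S_{\rm mc})\ge(1-1/\mathrm e)\max_{|S|\le k}G_q(S)\ge(1-1/\mathrm e)J_q^\star.\tag{5}$$

Apply the comparison to $S_{\rm mc}$. □

*Proof of Theorem 2(a).* Take $S=S_{\rm mc}$. By (5), $G_q(S)\ge J_q^\star/2$. Tasks with $g<k^{-\beta}/4$ contribute at most $J_q^\star/4$ to $G_q(S)$, so the remaining tasks contribute at least $J_q^\star/4$.

Each remaining task has $k^{-s}/4\le g\le k^{-s}$ for some $s\in[0,\beta]$. For every $c\le q$, Lemma 3 implies that $j$ or $kj^{c+1}$ is at least $g^c/(2C_q)$. Up to constants depending only on $q$, it follows that

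$$\frac jg\gtrsim\min\big\{g^{c-1},(kg)^{-1/(c+1)}\big\}\gtrsim\min\big\{k^{-(c-1)s},k^{-(1-s)/(c+1)}\big\}.$$

The best choice of $c$ gives $j\gtrsim k^{-\phi_q(s)}g\ge k^{-\Theta_q(\beta)}g$. Average over these tasks. □

## C Proof of the hardness results

### C.1 Rival skills in a graph

Let $H$ have $n$ vertices and independence number $\alpha$. The pool contains $L$ copies of each vertex, and $k=m=nL$. Two skills are *rivals* if their vertices are adjacent.

Uniform tie-breaking amounts to drawing a random order of the skills and favoring earlier ones. We prove the upper bounds on $J_q$ for each fixed order, so they also hold on average. Given an order and a library $S$, let $d(e)$ count the rivals of $e$ in $S$ that precede $e$.

**Lemma 4 (Few skills have few rivals).** *For every integer $D\ge0$ and every $p\in(0,1)$,*

$$\big|\{e\in S:d(e)\le D\}\big|\le\alpha(L+2D),\qquad\sum_{e\in S}(1-p)^{d(e)}\le\alpha(L+2/p).$$

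*Proof.* Let $A_D=\{e\in S:d(e)\le D\}$, and let $x_v\le L$ count the copies of $v$ in $A_D$. Charging each rival pair to its later member shows that $A_D$ contains at most $D|A_D|$ such pairs. By (R4), $|A_D|^2/\alpha\le L|A_D|+2D|A_D|$, which is the first claim.

Since $(1-p)^d=\sum_{D\ge d}p(1-p)^D$, the sum in the second claim equals $\sum_{D\ge0}p(1-p)^D|A_D|$. Apply the first claim and $\sum_{D\ge0}Dp(1-p)^D\le1/p$. □

### C.2 Multiplicative hardness

Fix a rational $s\in[0,1)$ and put

$$\gamma=s+\phi_q(s)=\min_{1\le c\le q}\max\Big\{cs,\ \frac{1+cs}{c+1}\Big\}.\tag{6}$$

Then $0<\gamma\le(1+s)/2<1$. Choose

$$L=\lceil n^{s/(1-s)}\rceil,\qquad a=\frac1L,\qquad b=\frac1{2\lceil k^\gamma\rceil}.$$

These satisfy $k^{-s}/2\le a\le k^{-s}$ and $k^{-\gamma}/4\le b\le k^{-\gamma}/2$. The tasks are the vertices, with equal probabilities. On task $v$, copies of $v$ have utility $a/q$, and copies of its neighbors have utility $b/q$. All other skills and the baseline have utility zero. The instance has polynomial size.

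**Lemma 5 (Value of the graph instance).** *There is a constant $C$ depending only on $q$ such that*

$$\frac{\alpha}{4n}\,k^{-s}\le qJ_q^\star\le C\alpha\,k^{-\gamma}.$$

*For $s=1/3$, we have $\gamma=2/3$ and $C$ is absolute.*

*Proof.* For the lower bound, retain all copies of a maximum independent set. On a task $v$ in that set, only copies of $v$ can succeed. At least one does with probability $1-(1-a/q)^{qL}\ge1/2$. Hence $qJ_q^\star\ge\alpha a/(2n)$.

For the upper bound, fix $S$ and an order. For $1\le c\le q$, let $p_c=\pi_c(b/q)$. Then

$$p_c\ge\binom qc\Big(\frac bq\Big)^c\Big(1-\frac bq\Big)^q\ge\frac12\Big(\frac bc\Big)^c\ge\frac{k^{-c\gamma}}{2(4c)^c}.$$

On task $v$, a copy $e$ of $v$ has count $c$ with probability at most $a^c/c!$. To win with that count, it needs every preceding rival to have count below $c$. This happens independently with probability $(1-p_c)^{d(e)}$. A winner that is not a copy of $v$ has utility at most $b/q$. Using $a/n=1/k$, $|S|\le k$ and Lemma 4,

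$$qJ_q(S)\le b+\frac1k\sum_{c=1}^q\frac{a^c}{c!}\sum_{e\in S}(1-p_c)^{d(e)}\le b+\sum_{c=1}^q\frac{a^c}{c!}\min\Big\{1,\ \frac\alpha n+\frac{2\alpha}{kp_c}\Big\}.$$

If $cs\ge\gamma$, the term with index $c$ is at most $k^{-\gamma}/c!$. If $cs<\gamma$, then (6) forces $(c+1)\gamma\le1+cs$, and the term is at most

$$\frac\alpha k+4(4c)^c\alpha\,k^{c\gamma-cs-1}\le\big(1+4(4c)^c\big)\alpha\,k^{-\gamma}.$$

Summing proves the bound. For $s=1/3$, equation (6) gives $\gamma=2/3$. Only $c=1$ then has $cs<\gamma$, so $C$ does not depend on $q$. □

*Proof of Theorems 1(b) and 2(b).* Apply the construction to the graphs in (R2). Since $n\le k$, the two cases give

$$qJ_q^\star\ge k^{-s-\zeta}/4\qquad\text{and}\qquad qJ_q^\star\le Ck^{-\gamma+\zeta}.$$

The ratio of these bounds is $k^{\phi_q(s)-2\zeta}/(4C)$. We can evaluate $J_q$ exactly, so any approximation factor $o(k^{\phi_q(s)-2\zeta})$ distinguishes the cases for large $n$.

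For Theorem 1(b), take $\zeta<\eta/2$. Use $s=0$ when $q=1$, for which $\phi_1(0)=1/2$. Use $s=1/3$ when $q\ge2$, for which $\phi_q(1/3)=1/3$.

For Theorem 2(b), note that $\phi_q$ is continuous and vanishes on $[1,\infty)$. Choose a rational $0\le s<\min\{\beta,1\}$ with $\phi_q(s)\ge\Theta_q(\beta)-\eta/2$, and take $\zeta<\min\{\eta/4,\beta-s\}$. For large $n$, the first case satisfies the promise $J_q^\star\ge k^{-\beta}$. The algorithm must then return a library whose value exceeds the bound for the second case, where no such library exists. □

### C.3 The additive noise term

*Proof of Theorem 3(a).* Fix a task and put $\hat u_e=N_e/q$. All maxima here range over $S\cup\{0\}$. We have

$$u_{w(S)}\ge\max_e\hat u_e-\max_e(\hat u_e-u_e).$$

The first maximum has expectation at least $\max_eu_e$. Each error is centered and sub-Gaussian with variance proxy $1/(4q)$, so the second has expectation at most $\sqrt{\log(k+1)/(2q)}$. The loss $\max_eu_e-u_{w(S)}$ is also at most $1$. Thus $F(S)-\varepsilon_{k,q}\le J_q(S)\le F(S)$, and (R1) gives the claim. □

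*Proof of Theorem 3(b).* Take $H$ from (R3) and $L=n$, so $k=n^2$. Choose a rational $\Delta\in[\varepsilon_{k,q}/8,\varepsilon_{k,q}/4]$ of polynomial bit length. Create one task for each skill, with equal probabilities. On task $e$:

- skill $e$ has utility $1/2+\Delta$;
- its rivals and the baseline have utility $1/2$;
- all other skills have utility zero.

A skill of utility zero never beats the baseline. Therefore

$$J_q(S)=\frac\Delta k\sum_{e\in S}\Pr(e\text{ wins on task }e).$$

Suppose $\alpha\ge n/4$, and retain all copies of a maximum independent set. Each retained skill wins its own task when its count exceeds the baseline's. Two independent $\mathrm{Bin}(q,1/2)$ variables tie with probability at most $1/2$, so this event has probability at least $1/4$. Hence $J_q^\star\ge\Delta/16\ge\varepsilon_{k,q}/128$.

Suppose instead that $\alpha\le\zeta n$, and fix $S$ and an order. To win its task, $e$ must strictly beat its $d(e)$ preceding rivals. If its utility were $1/2$, symmetry would bound this probability by $1/(d(e)+1)$. Under that law, the likelihood ratio of its actual rollout distribution has second moment

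$$(1+4\Delta^2)^q\le\exp(q\varepsilon_{k,q}^2/4)\le(k+1)^{1/4}\le2\sqrt n.$$

By Cauchy–Schwarz, $e$ wins with probability at most $\big(2\sqrt n/(d(e)+1)\big)^{1/2}$. By Lemma 4, at most $3\alpha n\le3\zeta k$ retained skills have $d(e)\le n$. Consequently,

$$J_q(S)\le\Delta\big(3\zeta+\sqrt2\,n^{-1/4}\big).$$

This is at most $\delta\varepsilon_{k,q}$ when $\zeta\le\delta$ and $n$ is large. □

## D Proof of the retesting guarantee

### D.1 Matches between survivors

A *duel* between survivors $e$ and $f$ repeatedly picks one of them by a fair coin and rolls it out. The first to succeed wins. A *match* takes the majority of an odd number $r$ of independent duels. Survivors have positive utility, so matches terminate almost surely.

**Lemma 6 (One match).** *Let $W$ be the utility of the match winner, and let $h=\frac12(1/u_e+1/u_f)$. The match uses at most $rh$ rollouts in expectation, and*

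$$\mathbb E[W]\ge(1-2/\sqrt r)\max\{u_e,u_f\},\qquad\mathbb E[1/W]\le h.$$

*Proof.* A duel has expected length $2/(u_e+u_f)\le h$. Suppose $u_e\ge u_f$, and put $y=(u_e-u_f)/(u_e+u_f)$. Skill $e$ wins each duel with probability $(1+y)/2$. It therefore wins the match with probability at least $1/2$, which gives $\mathbb E[1/W]\le h$.

By Hoeffding's inequality, $e$ loses the match with probability at most $\exp(-ry^2/2)$. Since $u_e-u_f\le2yu_e$,

$$u_e-\mathbb E[W]\le2y\exp(-ry^2/2)\,u_e\le2u_e/\sqrt r.\qquad\square$$

### D.2 The knockout

*Proof of Theorem 4.* Let $A\subseteq S$ be the set of survivors. If $A$ is empty, choose the baseline. Otherwise, round $0$ plays just enough disjoint matches to leave a power of two. Each later round pairs all remaining skills, until one is left. Matches in round $i$ use $r_i$ duels, where $r_i$ is the least odd integer at least $(12/\xi)^2(3/2)^i$.

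Condition on the task and on $A$. By Lemma 6, round $i$ preserves at least a $1-2/\sqrt{r_i}$ fraction of the best remaining utility in conditional expectation. Moreover,

$$\sum_{i\ge0}\frac2{\sqrt{r_i}}\le\frac{\xi}{6(1-\sqrt{2/3})}\le\xi.$$

The champion's expected utility thus lies between $(1-\xi)\max_{e\in A}u_e$ and $\max_{e\in A}u_e$. Averaging gives the comparison with $G_q$. The guarantee for $S_{\rm mc}$ follows from (5), because $G_q$ dominates both $J^{\rm re}$ and $J_q$.

To bound the cost, let $\Phi_i$ be the sum of $1/u_e$ over the skills entering round $i$. That round has conditional expected cost at most $r_i\Phi_i/2$. We have $\Phi_1\le\Phi_0$. For $i\ge1$ every skill plays, so Lemma 6 bounds the conditional expectation of $\Phi_{i+1}$ by $\Phi_i/2$. Given $A$, the expected total cost is therefore at most

$$\Phi_0\sum_{i\ge0}r_i2^{-i}=O(\Phi_0/\xi^2).$$

A weak skill is expensive to test but correspondingly unlikely to survive:

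$$\mathbb E[\Phi_0]=\sum_{e\in S:\,u_e>0}\frac{\pi_1(u_e)}{u_e}\le kq.$$

Finally, when all utilities lie in $\{0,1\}$, maximizing $J^{\rm re}$ is maximum coverage. The hardness claim follows from (R1). □

## E Other selectors, tie rules and rewards

Throughout this appendix the baseline is zero.

**Proposition 1 (Coverage can select the wrong library).** *For every $k$ and $q$, the ratio $J_q(S)/J_q^\star$ can be arbitrarily small when $S$ is chosen by greedy on $F$, by exact maximization of $F$, or by ranking the values $F(\{e\})$.*

*Proof.* Let $\lambda\in(0,1)$, and take $2k$ skills supported on disjoint task regions. Each of the first $k$ has utility $\lambda$ on a region of mass $1/(2k)$. Each of the others has utility $1$ on a region of mass $\lambda/(4k)$. All three rules retain the first group, whose routed value is at most $q\lambda^2/2$. The second group has routed value $\lambda/4$. Let $\lambda\to0$. □

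**Proposition 2 (Other tie rules).** *Theorem 1(b) holds under either change below.*

*(a) If the baseline takes part in uniform tie-breaking, there is still an $O(k^{\theta_q})$-approximation.*

*(b) If ties among skills follow a fixed order, there is a randomized $O(k^{\theta_q}\log(2k))$-approximation in expectation.*

*Proof.* (a) Let $J'$ be the new objective and $\mu=\max_e\mathbb E[u_e(Z)]$. The two rules differ only when every count is zero, so $J_q\le J'\le J_q+\mu$. A singleton attaining $\mu$ has $J'\ge\mu/2$. The better of that singleton and $S_{\rm mc}$ gives the approximation. In Appendix C.2 we have $q\mu\le a/n+b\le2k^{-\gamma}$, so Lemma 5 also holds for $J'$.

(b) Appendix C already treats every fixed order. For the algorithm, let $\mathcal R=\{2^{-i}:0\le i\le\lceil\log_2(4k)\rceil\}$. Draw $\rho$ uniformly from $\mathcal R$, and keep each member of $S_{\rm mc}$ independently with probability $\rho$.

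Fix a task. Let $j_\rho$ be the expected routed value at rate $\rho$, and redefine $j=\max_\rho j_\rho$. As before, $j=0$ implies $g=0$. For $0<j\le1/2$ and $1\le c\le q$, choose the largest $\rho\in\mathcal R$ with $\rho k\pi_c(2j)\le1/4$. Then $1/\rho\le\max\{1,8k\pi_c(2j)\}$.

If a kept skill reaches count $c$, either the winner has utility above $2j$, or a kept skill of utility at most $2j$ reaches $c$. These events have probabilities at most $1/2$ and $1/4$. So no kept skill reaches $c$ with probability at least $1/4$. By independence, each $e\in S_{\rm mc}$ is kept and wins with probability at least $\rho\pi_c(u_e)/4$.

The conclusion of Lemma 1 therefore holds for the new $j$. The proof of Lemma 2 uses only that conclusion and (4), so $g\le96k^{\theta_q}\sum_\rho j_\rho$. The expected routed value is thus at least $G_q(S_{\rm mc})/(96|\mathcal R|k^{\theta_q})$. Inequality (5) still holds, since $G_q$ dominates routed value under any fixed order. □

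The sublinear exponents do depend on binary rewards.

**Proposition 3 (Partial credit gives exponent one).** *Fix $q$. Allow independent, finitely supported scores in $[0,1]$, and let the largest mean score win. The singleton with the best routed value is a $k$-approximation. Unless P = NP, there is no polynomial-time $O(k^{1-\eta})$-approximation for any $\eta>0$.*

*Proof.* A skill that wins in $S$ would also beat the baseline alone. Hence $J_q(S)\le\sum_{e\in S}J_q(\{e\})$, which proves the first claim.

For the second, take one skill and one equally likely task per vertex of $H$, with $k=n\ge2$. Put $a=1/(qn)$. On task $v$, skill $v$ scores $1$ with probability $a$ and $a/n$ otherwise, so its utility lies in $[a,2a]$. Its neighbors always score $2a/n$, and all other skills score zero.

A retained vertex with no retained neighbor always wins its own task, and there are at most $\alpha$ such vertices. Any other retained vertex wins its task with probability at most $qa=1/n$. Retaining a maximum independent set gives the lower bound in

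$$\frac{\alpha a}{n}\le J_q^\star\le\frac{2a}{n}+\frac{2a}{n}(\alpha+1)\le\frac{6\alpha a}{n}.$$

For fixed $q$, routed value is again computable in polynomial time, and (R2) completes the proof. □
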